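# Twin primality needs exponentially fewer layers than primality on augmented modular-inverse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weissblat showed that a mean-pooled graph network can recognize twin primes from modular-inverse graphs on ranges $[N_1,N_2]$ with $N_2<N_1^2/16-2$, with a guaranteed margin of order $N_2^{-1/2}$. This paper examines how far that result can be improved by changing the graph and the number of layers. After shift and squaring edges are added, $O(\log\log N)$ layers recognize twin primes on the whole range $[2,N]$ with constant margin. Primality of a single integer on the same range requires $\Omega(\log N)$ layers, for every graph encoding by nondegenerate polynomial congruences in two variables and for networks of any width. The quadratic range is an exact threshold. The optimal worst-case depth for primality is $\Theta(\log\log N_2)$ on ranges with $N_2<N_1^2$, and it is $\Theta(\log N_2)$ once $N_2\ge(1+\varepsilon)N_1^2$. These results are unconditional, and the construction extends to every fixed even gap. Under the Bateman–Horn conjecture, its depth is also optimal for twin primes on the augmented graphs.

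**Keywords:** twin primes; modular-inverse graphs; graph neural networks; depth lower bounds; expander graphs; character sums.

2020 Mathematics Subject Classification. Primary: 68T07; Secondary: 05C48, 11A41, 11T24.

# 1 Introduction

A twin-prime pair consists of two primes at distance two. The count of such pairs predicted by Hardy and Littlewood [1] remains unproved, although bounded gaps between primes are known to occur infinitely often [2]. Recognizing a given pair is usually regarded as nothing more than two primality tests.

Machine learning offers models of computation in which this view can be tested. Message-passing networks are limited by color refinement, and the Graph Isomorphism Network (GIN) attains that limit [3, 4]. Depth lower bounds are known for general graph problems [5], and learning lower bounds are known for the Möbius function [6]. Neither line of work treats graphs that encode an integer through its residue ring.

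The closest earlier work is that of Weissblat [7]. There, an integer $n$ is represented by the graph $G_n$ joining residues $a,b$ with $ab\equiv1\pmod n$. A mean-pooled GIN on $G_n$ sees only $\rho(n)=1-\varphi(n)/n$ [7, Lemma 4]. The sum $\rho(n)+\rho(n+2)$ separates twin primes on $[N_1,N_2]$ when $N_1>16$ and $N_2<N_1^2/16-2$, with a guaranteed gap of order $N_2^{-1/2}$ [7, Lemmas 1 and 2]. That paper motivates its Siamese architecture by viewing the task as two primality decisions. It also proposes studying other graphs, other architectures and longer ranges.

We take up these three directions together. For a broad class of encodings, the graph modulo $p^2$ almost covers the graph modulo $p$, so a shallow network confuses the two. On one particular encoding, prime powers are the only obstruction after $O(\log\log N)$ layers. Pairs escape this obstruction, because for large $p$ no higher powers of $p$ and $p+2$ differ by two.

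Several ingredients are classical. Coverings were used for locality lower bounds by Angluin [8]. Galois theory describes the limits of dense graphs definable over finite fields [9]. Weil's bound is the standard tool for patterns of quadratic residues [10], and the expansion of shifts and inversions goes back to Selberg [11].

The paper makes three contributions. The first is a pair of lower bounds valid for all congruence encodings (Theorems 1 and 2). The second is an encoding on which they are attained in order of depth (Theorem 3). The third is an exponential depth separation between twin primality and primality, together with the threshold at $N_2=N_1^2$ (Theorem 4).

# 2 Theoretical Analysis

We first define the model, then prove the lower bounds, and finally analyze the construction. The letters $C$ and $c$ denote positive constants that may change between occurrences and depend at most on the encoding. Vector norms are maximum norms.

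## 2.1 Definitions

**Encodings.** Write $\mathbb Z_n=\mathbb Z/n\mathbb Z$. A *congruence encoding* $\Gamma$ consists of polynomials $F_{ij}\in\mathbb Z[x,y]$, for $0\le i,j<r$, with $F_{ji}(x,y)=F_{ij}(y,x)$. Each $F_{ij}$ either equals $1$ or is *active*. An active polynomial is nonconstant, is squarefree over $\mathbb Q$, and has no nonconstant factor involving only one variable.

For $n\ge2$, the graph $\Gamma_n$ has vertices $(a,i)$ with $a\in\mathbb Z_n$ and *type* $i$. The vertices $(a,i)$ and $(b,j)$ are adjacent when $F_{ij}(a,b)\equiv0\pmod n$. A loop counts as one neighbor. The graph $G_n$ is the case $r=1$, $F_{00}=xy-1$.

The *augmented modular-inverse graph* $H_n$ has four types and the edges

$$
\begin{aligned}
&(a,0)\sim(b,0)\quad\text{if }ab\equiv1,\\
&(a,0)\sim(a,1)\sim(a,2)\sim(a+1,0),\\
&(a,3)\sim(a^2,0).
\end{aligned}
$$

This is a congruence encoding, and its vertices of type $0$ induce $G_n$.

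**Encoders.** The color $c_0(v)$ is the type of $v$. The color $c_{t+1}(v)$ consists of $c_t(v)$ and the multiset of colors $c_t(u)$ of the neighbors of $v$. An *encoder of depth* $L\ge1$ is any map $f$ from depth-$L$ colors to $[0,1]^w$, with $w$ arbitrary. Its pooled representation is

$$z(n)=\frac1{rn}\sum_{v\in\Gamma_n}f(c_L(v)).$$

This includes every $L$-layer message-passing network with mean pooling and final vertex embeddings in $[0,1]^w$. A *ball encoder* is more general: its value at $v$ may depend on the isomorphism class of the typed, rooted ball of radius $L$ about $v$. In particular, it can detect cycles.

**Cited results.** Let $\chi_q$ be the Legendre symbol modulo an odd prime $q$, and put

$$T=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad U=JTJ=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

- **Expansion** ([11]; see also [12, Theorem 1]). Let $S=\{T^{\pm1},U^{\pm1}\}$. There is $\kappa\in(0,1)$ such that $|SB\setminus B|\ge\kappa\min(|B|,|B^c|)$ for every $q\ge2$ and every $B\subseteq SL_2(\mathbb Z_q)$.
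- **Weil's bound** [13, Theorem 5.41]. If $f\in\mathbb F_q[x]$ has a simple root, then $|\sum_a\chi_q(f(a))|\le(\deg f)\sqrt q$.
- **Chebotarev's theorem** [14, Corollary 1.3]. Let $\mathcal K/\mathbb F_p(x)$ be a finite Galois extension of genus $g$, with $b$ ramified rational places. Let $\Phi$ be the coset of automorphisms acting as the $p$-th power on constants. For a conjugation-invariant $f:\Phi\to[0,1]$, the sum of $f(\mathrm{Frob})$ over unramified rational places differs from $p+1$ times the mean of $f$ by at most $2g\sqrt p+b$.
- **Linear forms in logarithms** [15]. For integers $p,q\ge2$ and $a>b\ge1$ with $\Lambda=b\log q-a\log p\ne0$, one has $\log|\Lambda|\ge-C\log p\log q\log a$.

## 2.2 Classification Problems

**Problem 1** (Primality). Given $z(n)$ for $n\in[N_1,N_2]$, decide whether $n$ is prime.

**Problem 2** (Prime Pairs with Even Gap $h$). Given $(z(n),z(n+h))$ for $n\in[N_1,N_2]$, decide whether both integers are prime. Twin primality is the case $h=2$.

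The *margin* of an encoder is the least distance between the representations of a positive and a negative instance. It is taken to be $1$ if either class is empty. The *required depth* is the least depth at which some encoder has margin at least $1/2$.

On the original graphs, the margin for twin primality on $[2,N]$ tends to zero regardless of depth. To see this, let $t$ be the product of the primes up to $y$, and take

$$n=3(1+5t),\qquad n+2=5(1+3t).$$

Each cofactor has $O(y/\log y)$ prime factors, all exceeding $y$. Hence $(\rho(n),\rho(n+2))\to(\rho(3),\rho(5))$. Colors in $G_n$ record only whether a vertex is isolated, so the claim follows.

## 2.3 Structural Characterization

The following two theorems describe what shallow encoders cannot distinguish.

**Theorem 1** (Prime–Power Indistinguishability). Fix a congruence encoding.

1. For every prime $p$, every $k\ge1$ and every encoder of depth $L$,
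$$\|z(p^k)-z(p)\|\le C^L/p.$$
2. The same bound holds for all ball encoders of depth $L$, apart from a set of at most $C^L$ primes $p$.

**Theorem 2** (Prime–Prime Indistinguishability). Fix a congruence encoding. For all large $X$ there are primes $X<p<q\le2X$ such that $\|z(p)-z(q)\|\le X^{-1/3}$ for every encoder of depth at most $c\log\log X$.

Both proofs use the following setup. Let $E\in\mathbb Z[x]$ be the product of the leading coefficients and discriminants, with respect to $y$, of the active polynomials. It is nonzero because they are squarefree. The coefficients of an active polynomial, viewed as a polynomial in $y$, are coprime in $\mathbb Q[x]$. Therefore, for all large $p$, we have $E\not\equiv0\pmod p$ and

$$F_{ij}(a,y)\ne0\ \text{ in }\overline{\mathbb F}_p[y]\quad\text{for all }a\in\overline{\mathbb F}_p.\tag{1}$$

The graph $\overline\Gamma_p$ defined by the same equations over $\overline{\mathbb F}_p$ thus has degree bounded independently of $p$. Call $(a,i)$ *singular* if $E(a)=0$. Call a vertex *$L$-regular* if no singular vertex lies within distance $L$ of it in $\overline\Gamma_p$. At most $C^L$ vertices fail to be $L$-regular.

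**Proof of Theorem 1.** Small primes are covered by enlarging $C$, so assume that $p$ is large.

**Part 1.** Let $v\in\Gamma_p$ be nonsingular, and let $\tilde v\in\Gamma_{p^k}$ reduce to $v$. By Hensel's lemma, reduction is a type-preserving bijection from the neighbors of $\tilde v$ to those of $v$. Induction gives $c_L(\tilde v)=c_L(v)$ whenever $v$ is $L$-regular. Every vertex has $p^{k-1}$ lifts, which proves the bound.

**Part 2.** We show that short closed walks usually lift to closed walks. Fix types $i_0,\dots,i_s$, with $1\le s\le2L+1$, whose consecutive polynomials are active. Put

$$R_1=F_{i_0i_1},\qquad R_{t+1}(x,y)=\operatorname{Res}_u\bigl(R_t(x,u),F_{i_ti_{t+1}}(u,y)\bigr).$$

Each resultant is nonzero, since a common factor would involve only $u$. Each lies in the ideal generated by its two arguments. Hence $R_s$ vanishes at the endpoints of every walk with these types over the $p$-adic integers.

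Let $d$ bound the partial degrees of the $F_{ij}$, and let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. The Sylvester determinant shows that $R_t$ has partial degrees at most $d^t$ and that

$$\|R_{t+1}\|_1\le\|R_t\|_1^{\,d}\,\max_{i,j}\|F_{ij}\|_1^{\,d^t}.$$

Write $R_s(x,x+u)=u^eQ(x,u)$ with $Q(x,0)\ne0$. Both the degree of $Q(x,0)$ and the logarithm of its norm are at most $C^L$. There are at most $C^L$ type sequences. Outside a set of $C^L$ primes, all the polynomials $Q(x,0)$ therefore remain nonzero modulo $p$, and together they have at most $C^L$ roots.

Let $v=(a,i)$ be $L$-regular, with $a$ not among these roots, and let $\tilde a$ be any $p$-adic lift of $a$. A closed walk at $v$ of length at most $2L+1$ stays within distance $L$ of $v$, so it lifts uniquely to a walk from $\tilde a$. The lift ends at $\tilde a+u$ with $p\mid u$. Since $Q(\tilde a,u)$ is a unit and $u^eQ(\tilde a,u)=0$, we obtain $u=0$.

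Lifting walks of length at most $L$ therefore defines a map on the ball about $v$ that is independent of the walk and preserves edges. Modulo $p^k$, its image is the whole ball about $(\tilde a,i)$, by uniqueness of lifts. Reduction modulo $p$ is its inverse. The two balls are isomorphic, and the bound follows as in Part 1. ∎

**Proof of Theorem 2.** It suffices to take $L=\lfloor c\log\log X\rfloor$, since deeper colors determine shallower ones. We choose $c$ so small that every quantity $\exp(C^L)$ below is $X^{o(1)}$. Fix a prime $p\in(X,2X]$.

**Part 1** (A forest independent of $p$). Build a forest $\mathcal T$ of depth $L$ with roots labeled $(x,i)$, where $x$ is an indeterminate. A node labeled $(\alpha,i)$ at depth less than $L$ has one child $(\beta,j)$ for each root $\beta\in\overline{\mathbb F_p(x)}$ of $F_{ij}(\alpha,y)$.

By (1) applied to $F_{ji}$, a label algebraic over $\mathbb F_p$ would have an algebraic parent. All labels are therefore transcendental, and $E(\alpha)\ne0$. Each node of type $i$ at depth less than $L$ has exactly $\deg_yF_{ij}$ children of type $j$. We may thus identify $\mathcal T$ with a typed forest independent of $p$, with $D\le C^L$ nodes.

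The labels generate a Galois extension $\mathcal K/\mathbb F_p(x)$ whose group acts faithfully on $\mathcal T$. Its Frobenius coset $\Phi_p$ is a coset of a subgroup of the symmetric group on the nodes. Every such subgroup has a generating set of size at most $\log_2D!$. The number of possibilities for $\Phi_p$ is therefore at most

$$(D!)^{1+\log_2D!}\le\exp(C^L).$$

**Part 2** (The coset controls $z(p)$). Call $a\in\overline{\mathbb F}_p$ *good* if every $(a,i)$ is $L$-regular. Take a place of $\mathcal K$ above a good $a$ and descend the forest. Each polynomial $F_{ij}(\alpha,y)$ encountered has unit leading coefficient and unit discriminant. Its roots are therefore integral and reduce bijectively to the roots of its reduction.

Reduction thus identifies the nodes of $\mathcal T$ with the walks of length at most $L$ in $\overline\Gamma_p$ from the vertices $(a,i)$. In particular, inertia is trivial. If $a\in\mathbb F_p$, the Frobenius element fixes exactly the walks lying in $\Gamma_p$. Its fixed subforest determines all the colors $c_L(a,i)$, and conjugate elements have isomorphic fixed subforests.

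The extension has at most $C^L$ geometric branch points, including infinity, and it is tame because $p>D$. The Riemann–Hurwitz formula gives $g\le C^LD!$. Apply Chebotarev's theorem to each coordinate of the encoder. It shows that $z(p)$ is within $\exp(C^L)/\sqrt p$ of a vector determined by the encoder and $\Phi_p$.

There are $X^{1-o(1)}$ primes in $(X,2X]$ and only $X^{o(1)}$ cosets. Two primes with the same coset satisfy the conclusion. ∎

## 2.4 Augmented Graphs - Mathematical Justification

We now show that on $H$, after $O(\log\log N)$ layers, a prime can be confused only with its own powers.

**Theorem 3** (Identification of a Prime up to Powers). Let $N\ge16$, $0<\delta\le1/2$ and $P\ge2$, and suppose that

$$L\ge C\bigl(\log\log N+\log(1/\delta)+\log P\bigr).$$

There is an encoder of depth $L$ on $H$ such that

$$\|z(p)-z(m)\|\ge1-\delta$$

for every prime $p\le N$ and every integer $m\in[2,N]$ other than $p$, unless $p>P$ and $m$ is a power of $p$.

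The proof uses three lemmas. For $a\in\mathbb Z_p$ and $b\in\mathbb Z_m$, write $a\approx_tb$ if $(a,0)\in H_p$ and $(b,0)\in H_m$ have the same depth-$t$ color.

The matrices $T$ and $J$ act on $\mathbb P_q=\mathbb F_q\cup\{\infty\}$ by $a\mapsto a+1$ and $a\mapsto1/a$. We set $\chi_q(\infty)=0$. Let $\Omega$ be either $\mathbb P_p$ or $\mathbb P_p\times\mathbb P_\ell$ for distinct primes $p,\ell$, with the diagonal action. A chain $A_0\supseteq A_1\supseteq\cdots$ in $\Omega$ is *shrinking* if $gA_{t+1}\subseteq A_t$ for all $t$ and all $g\in\{T,T^{-1},J\}$.

**Lemma 1** (Matching Rules). If $a\approx_1b$, then $a$ and $b$ are both units or both nonunits, and they have the same number of square roots. If $a\approx_{t+3}b$, then $a\approx_tb$ and $a\pm1\approx_tb\pm1$, and also $a^{-1}\approx_tb^{-1}$ when they are units.

**Lemma 2** (Decay of Shrinking Chains). Let $(A_t)$ be shrinking.

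1. If $|A_0|\le\frac34|\Omega|$ and $0<\eta\le1/2$, then $|A_t|\le\eta|A_0|$ for $t\ge C\log(1/\eta)$.
2. If $A_0\ne\Omega$, then $A_t=\varnothing$ for $t\ge C\log|\Omega|$.

**Lemma 3** (Few Repeated Patterns). Let $K=2^s$ be the least power of two with $K\ge\log_2N$. There are words $g_1,\dots,g_K$ in $T,J$, of length at most $3s+1$, such that for every odd prime $q\le N$,

$$\#\{(a,a')\in\mathbb P_q^2:\chi_q(g_ja)=\chi_q(g_ja')\text{ for all }j\}\le17K^2q.$$

**Proof of Lemma 1.** The vertex $(a,0)$ has a neighbor of type $0$ exactly when $a$ is a unit, and that neighbor is $(a^{-1},0)$. Its neighbors of type $3$ correspond to the square roots of $a$. Following the unique neighbors of types $1,2,0$ leads to $(a+1,0)$, and following those of types $2,1,0$ leads to $(a-1,0)$. Each step preserves equality of colors at the cost of one unit of depth. ∎

**Proof of Lemma 2.** The group $SL_2(\mathbb Z_q)$, with $q=p$ or $q=p\ell$, acts transitively on $\Omega$. Pulling subsets back along an orbit map transfers the expansion inequality to $\Omega$. Since $A_{t+3}\cup SA_{t+3}\subseteq A_t$,

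$$|A_t|\ge|A_{t+3}|+\kappa\min\bigl(|A_{t+3}|,|A_{t+3}^c|\bigr).$$

Under the first hypothesis, this gives $|A_t|\ge(1+\kappa/3)|A_{t+3}|$, which proves the first claim.

For the second claim, as long as $|A_{t+3}|>|\Omega|/2$ we have $|A_t^c|\le(1-\kappa)|A_{t+3}^c|$. The complement is initially nonempty, so it reaches half of $\Omega$ within $O(\log|\Omega|)$ steps. Now apply the first claim with $\eta=1/(2|\Omega|)$. ∎

**Proof of Lemma 3.** Let $W$ range over the $K$ products of $s$ factors from $\{T,U\}$, and let the $g_j$ be the matrices $TW$. Their entries lie in $[0,K]$.

Left multiplication by $T$ or $U$ replaces one row by the sum of the two rows. The two choices split the cone spanned by the rows into two cones. By induction, the row cones of the matrices $W$ tile the positive quadrant with disjoint interiors.

The top row of $TW$ is interior to the cone of $W$, while its bottom row lies on the boundary. Hence each top row has positive entries and is proportional to none of the other $2K-1$ rows. The corresponding determinants are nonzero and have absolute value at most $K^2$.

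If $q\le K^2$, the trivial bound $(q+1)^2\le2K^2q$ suffices. Suppose that $q>K^2$. Let $f_j(x)$ be the product of the numerator and denominator of $g_jx$, so that $\chi_q(g_ja)=\chi_q(f_j(a))$ on $\mathbb F_q$. By the preceding paragraph, $f_I=\prod_{j\in I}f_j$ has a simple root modulo $q$ whenever $I\ne\varnothing$.

Pairs involving $\infty$ or a root of some $f_j$ number at most $2(2K+1)(q+1)\le12Kq$. By Weil's bound, the number of other pairs with equal patterns is at most

$$
\sum_{a,a'\in\mathbb F_q}\prod_{j=1}^K\frac{1+\chi_q(f_j(a))\chi_q(f_j(a'))}{2}
=2^{-K}\sum_I\Bigl(\sum_a\chi_q(f_I(a))\Bigr)^2
\le2^{-K}q^2+4K^2q.
$$

Since $2^K\ge q$, the lemma follows. ∎

**Proof of Theorem 3.** The encoder has one coordinate for each $m\in[2,N]$. That coordinate is $1$ on the depth-$L$ colors occurring in $H_m$ and $0$ on all others. Then $z_m(m)=1$, so it suffices to prove

$$\min\bigl(z_m(p),z_p(m)\bigr)\le\delta.\tag{2}$$

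Fix $p$ and $m$, and put

$$B_t=\{a\in\mathbb Z_p:a\approx_{3t+1}b\text{ for some }b\in\mathbb Z_m\}.$$

Define $B_t'\subseteq\mathbb Z_m$ symmetrically. Let $A_t$ be $B_t$, with $\infty$ added when $0\in B_t$. By Lemma 1, the chain $(A_t)$ is shrinking in $\mathbb P_p$.

A vertex $(a,i)$ with $i=1,2,3$ has a unique neighbor of type $0$, with residue $a$, $a+1$ or $a^2$ respectively. Modulo a prime, these maps are at most two-to-one. Consequently, for $L\ge3t+2$,

$$
z_m(p)\le\frac{2|B_t|}{p},\qquad
z_p(m)\le\frac{2\,|B_t'\bmod\ell|}{\ell}\quad\text{for each prime }\ell\mid m.\tag{3}
$$

There are four cases.

**Case 1** ($p=2$, or $m=p^k$ with $k\ge2$). Here $p\le P$. If $p=2$, the unit $1$ has exactly one square root, whereas square roots of a unit modulo $m>2$ occur in pairs $\pm b$. If $m=p^k$, the nonunit $0\in\mathbb Z_p$ has exactly one square root, whereas the set of square roots of a nonunit modulo $m$ is invariant under adding $p^{k-1}$.

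In either event $A_0\ne\mathbb P_p$. Lemma 2 gives $B_t=\varnothing$ for $t\ge C\log P$.

**Case 2** ($p$ is odd and $m$ is even). No two consecutive residues modulo $m$ are both units, so $B_1\subseteq\{0,-1\}$. If $a\in B_2$, then the three distinct residues $a-1,a,a+1$ lie in $B_1$. Hence $B_2=\varnothing$.

**Case 3** ($p$ and $m$ are odd, and $m$ has at least two distinct prime factors). A unit modulo $m$ has either no square root or at least four. Thus $B_0$ contains no nonzero square, and

$$|A_0|\le(p+3)/2\le\tfrac34(p+1)\le p.$$

Lemma 2 gives $|B_t|\le\delta p/2$ for $t\ge C\log(1/\delta)$.

**Case 4** ($p$ is odd and $m$ is a power of an odd prime $\ell\ne p$). In $\Omega=\mathbb P_p\times\mathbb P_\ell$, let

$$M_t=\{(a,b\bmod\ell):a\approx_{3t+1}b\},$$

with $(\infty,\infty)$ added whenever $(0,0)$ is present. Lemma 1 shows that this chain is shrinking. It omits $(\infty,0)$.

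A unit is a square modulo $m$ exactly when it is a square modulo $\ell$. Therefore $\chi_p(u)=\chi_\ell(v)$ for all $(u,v)\in M_0$. With $t_0=3s+1$, every $(u,v)\in M_{t_0}$ consequently satisfies

$$\chi_p(g_ju)=\chi_\ell(g_jv)\qquad(1\le j\le K).$$

Let $\nu_q(\sigma)$ count the points of $\mathbb P_q$ with pattern $\sigma\in\{0,\pm1\}^K$. The Cauchy–Schwarz inequality and Lemma 3 give

$$|M_{t_0}|\le\sum_\sigma\nu_p(\sigma)\nu_\ell(\sigma)\le17K^2\sqrt{p\ell}.$$

Expansion now removes the factor $K^2$. If the right side is at most $\frac34|\Omega|$, apply the first part of Lemma 2 from index $t_0$, with $\eta=\delta/(34K^2)$. Otherwise $|\Omega|\le(23K^2)^2$, and the second part applies. In both situations there is $t=O(\log K+\log(1/\delta))$ with

$$|M_t|\le\tfrac\delta2\sqrt{p\ell}\le\tfrac\delta2\max(p,\ell).$$

Both $|B_t|$ and $|B_t'\bmod\ell|$ are at most $|M_t|$. We use the first bound in (3) if $p>\ell$, and the second if $\ell>p$.

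Since $\log K=O(\log\log N)$, inequality (2) holds in every case at the stated depth. ∎

## 2.5 Mathematical Separation of Positive and Negative Instances

The preceding results combine into the main theorem.

**Theorem 4** (Depth Separation and the Quadratic Threshold).

1. **Prime pairs.** Let $N\ge16$, let $h\in[2,N]$ be even, and let $0<\delta\le1/2$. On $H$, an encoder of depth $O(\log\log N+\log h+\log(1/\delta))$ has margin at least $1-\delta$ for Problem 2 on $[2,N]$.
2. **Primality below the threshold.** If $16\le N_2<N_1^2$, the required depth for Problem 1 on $H$ is $O(\log\log N_2)$. For every congruence encoding and all large $X$, some such range with $X<N_1\le2X$ requires depth $\Omega(\log\log N_2)$.
3. **Primality above the threshold.** Fix $0<\varepsilon\le1$ and a congruence encoding. If $N_2\ge(1+\varepsilon)N_1^2$ and $N_2$ is sufficiently large, every encoder of depth $L$ has margin at most $C^L/\sqrt{N_2}$ for Problem 1. The required depth is $\Omega(\log N_2)$, even for ball encoders. On $H$, depth $O(\log N_2)$ suffices.

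In particular, on $[2,N]$, twin primality needs only $O(\log\log N)$ layers, while primality needs $\Omega(\log N)$ layers on every congruence encoding.

We need one fact about Pillai's equation. Much stronger results of this kind are known [16], and we include a short proof of the form used here.

**Lemma 4** (Powers of a Prime Pair). Let $p$ and $q=p+h$ be primes, with $h\ge2$. If $q^b-p^a=h$ for positive integers $(a,b)\ne(1,1)$, then $p\le Ch^2$.

Such solutions do occur, as $13^3-3^7=13-3$ shows.

**Proof of Lemma 4.** We may assume that $p\ge h$. The identity $q^b-q=p^a-p$ forces $a>b\ge2$. Put

$$\Lambda=b\log q-a\log p=\log(1+h/p^a),\qquad 0<\Lambda\le p^{1-a}.$$

Positivity gives $\log p\le(a-b)\log p<b\log(q/p)\le bh/p$. Hence $a>p\log p/h$.

The lower bound for linear forms gives $a-1\le C\log q\log a$. Since $q\le2p$, it follows that $a\le C(\log p)^2$. Thus $p/\log p\le Ch$, and so $p\le Ch^2$. ∎

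**Proof of Theorem 4.**

**Part 1.** Apply Theorem 3 with $2N$ in place of $N$, and with $P$ equal to the bound in Lemma 4. Let $(p,p+h)$ be positive and $(n,n+h)$ negative, so that $n\ne p$. Their representations are at distance at least $1-\delta$ unless

$$p>P,\qquad n=p^a,\qquad n+h=(p+h)^b.$$

Lemma 4 excludes this possibility.

**Part 2.** When $N_2<N_1^2$, no prime in the range has a higher power in the range. Theorem 3 with $P=2$ and $\delta=1/2$ gives the upper bound.

For the lower bound, take $p<q$ from Theorem 2 and consider the range $[p+1,p^2]$. It satisfies $N_2<N_1^2$ and contains the prime $q$ and the composite $p^2$. For $L\le c\log\log X$, Theorems 1 and 2 give

$$\|z(q)-z(p^2)\|\le X^{-1/3}+C^L/X<1/2.$$

**Part 3.** By the prime number theorem, the interval $[\sqrt{N_2/(1+\varepsilon)},\sqrt{N_2}]$ contains $N_2^{1/2-o(1)}$ primes. Each belongs to $[N_1,N_2]$ together with its square. The first part of Theorem 1 gives the margin bound.

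For $L\le c\log N_2$, the quantity $C^L$ in the second part of Theorem 1 is at most $N_2^{1/4}$. One of these primes is then nonexceptional, so ball encoders have margin at most $2N_2^{-1/4}$. Finally, Theorem 3 with $P=N_2$ gives the upper bound. ∎

## 2.6 Optimality for Twin Primes

Any growing lower bound for twin primality would imply that there are infinitely many twin primes. Indeed, if there were finitely many, the proof of Theorem 3 would need to separate only boundedly many primes $p$ from other integers $m$. The distance from a residue to the next nonunit, together with the square-root test of Case 1, does this at bounded depth. The following result therefore has an arithmetic hypothesis. The Bateman–Horn conjecture [17] implies that hypothesis for all large $N$.

**Proposition 1** (Conditional Lower Bound on $H$). Let $N$ be large. Suppose that $[N^{1/4},N^{1/2}]$ contains a prime $p\equiv3\pmod4$ with $p+2$ prime, and a prime $\ell\equiv1\pmod4$ with $\ell^2-2$ prime. Then every encoder on $H$ of depth $L\le c\log\log N$ has margin at most $N^{-1/9}$ for twin primality on $[2,N]$.

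**Proof.** Let $\lambda_1=x,\lambda_2,\dots,\lambda_R$ be, up to sign, the distinct nonconstant linear forms given by rows of words of length at most $L$ in $T^{\pm1},J$. They are primitive, their coefficients are at most $2^L$ in absolute value, and $R\le C^L$. They therefore have distinct roots modulo any prime $q\ge N^{1/4}$. By Weil's bound, each sign vector $(\chi_q(\lambda_i(a)))_i\in\{\pm1\}^R$ occurs for $2^{-R}q+O(R\sqrt q)$ residues $a$.

The constant forms arising from rows are $\pm1$. Hence the sign vector and $\chi_q(-1)$ determine $\chi_q(ga)$ for all these words $g$, and so determine $c_L(a,i)$ for $i=0,1,2$. They also determine the number and colors of the type-$3$ neighbors of $(a,0)$.

It follows that $z(q)$ is within $O(R2^R/\sqrt q)$ of a vector depending only on the encoder and $q\bmod4$. For small $c$, this error is at most $N^{-1/8+o(1)}$.

Now $\ell^2-2\equiv p$ and $\ell\equiv p+2\pmod4$, while Theorem 1 gives $\|z(\ell^2)-z(\ell)\|\le C^LN^{-1/4}$. The positive pair $(p,p+2)$ and the negative pair $(\ell^2-2,\ell^2)$ are therefore within $N^{-1/9}$. ∎

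# 3 Methodology

## 3.1 Graph encoding

The types in $H_n$ can be replaced by constant input features, as used in [7]. Attach $i+1$ leaves to each vertex of type $i$. The new leaves are exactly the vertices of degree one, so two layers recover the types. One further layer passes each color to the attached leaves. The estimates (3) hold for each type separately, so Theorem 3 survives with three additional layers.

## 3.2 Model architecture

The encoder of Theorem 3 is realized by a GIN through the standard argument of [3]. Represent colors by one-hot vectors $e_v$. The aggregate $\frac32e_v+\sum_{u\sim v}e_u$ has exactly one nonintegral coordinate, so it determines both the color of $v$ and the multiset of neighboring colors. Only finitely many aggregates occur, and a ReLU multilayer perceptron can map them to the next colors or to the final embeddings.

Both graphs use the same encoder. The classifier accepts when the pooled pair is within $1/4$ of the representation of some positive instance, which is again a ReLU computation. With margin $1/2$, its decisions are unchanged by errors smaller than $1/4$ in every pooled coordinate.

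# 4 Results

Table 1 collects the bounds. No numerical experiments are involved.

**Table 1.** Depth required for margin $1/2$.

| Problem | Range | Upper bound on $H$ | Lower bound | Scope of lower bound |
|---|---|---|---|---|
| Primality | $N_2<N_1^2$ | $O(\log\log N_2)$ | $\Omega(\log\log N_2)$ | Every encoding, worst range |
| Primality | $N_2\ge(1+\varepsilon)N_1^2$ | $O(\log N_2)$ | $\Omega(\log N_2)$ | Every encoding, every large range |
| Twin primality | $[2,N]$ | $O(\log\log N)$ | $\Omega(\log\log N)$ | On $H$, under Bateman–Horn |

# 5 Discussion

In [7], the quadratic range arises from comparing $\rho(p)=1/p$ with $\rho(m)\gtrsim m^{-1/2}$ for composite $m$. Theorem 4 shows that, for single integers, the same threshold persists across all congruence encodings. Once a range contains a large prime and its square, extra width, extra relations and access to cycles cannot replace logarithmic depth.

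For pairs, the restriction disappears. A classifier that first decides the primality of each member with constant margin inherits the logarithmic lower bound. A joint classifier can use the fact that $(p^a,q^b)$ can imitate a large twin pair only when $q=p+2$, which Lemma 4 rules out for higher powers. Splitting the task into two primality decisions therefore costs exponentially more depth.

# 6 Limitations

The upper bounds concern expressive power. The networks depend on $N$, have size polynomial in $N$, store tables of colors, and use a nonlinear final classifier. No claim is made that training finds them or that they give a fast primality test.

The lower bounds allow unlimited size, but they rely on mean pooling of bounded embeddings. They do not cover sum pooling, maximum pooling, or global communication between layers. None of the results establishes the infinitude of twin primes.

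# 7 Future work

It remains open whether the tied linear classifier of [7] can achieve constant margin on $[2,N]$ at depth $o(\log N)$ on some congruence encoding. Two further questions are whether Proposition 1 extends to every encoding, and how much the network in Theorem 3 can be reduced in size.

# 8 Conclusions

Adding shift and squaring edges to modular-inverse graphs extends twin-prime separation to the whole range $[2,N]$, with constant margin and $O(\log\log N)$ layers. No congruence encoding permits the same for primality, whose optimal depth changes from doubly logarithmic to logarithmic at $N_2=N_1^2$.
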